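\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\nn}{\mathbf n}
\newcommand{\dn}{\partial_{\nn}}
\newcommand{\vp}{\varphi}
\newcommand{\hh}{\mathsf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
\newcommand{\ub}{\overline{\mathbf u}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\U}{\mathcal U}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\X}{\mathcal X}
\newcommand{\Sol}{\mathcal S}
\newcommand{\FF}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
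\newcommand{\CP}{\ensuremath{(\mathcal{CP})}}
\newcommand{\CPt}{\ensuremath{(\widetilde{\mathcal{CP}})}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1.}\ }

\begin{document}

\title{Separation of optimal states in a tumor growth model with hyperbolic
relaxation and singular potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the optimal control of a three-dimensional Cahn--Hilliard tumor
growth model with hyperbolic relaxation of the chemical potential and a
singular potential, for regular initial data that avoid the pure phases.
Optimality conditions were known only when all admissible drug controls are
bounded in $L^2(0,T;H^1(\Omega))$, which separates the states from the pure
phases. For the logarithmic potential, and a drug that acts wherever tumor
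cells are present, we prove that all bounded controls with drug component in
$L^1(0,T;H^s(\Omega))$ have separated states if and only if $s\ge1/2$. This
holds in every smooth bounded domain and for every final time. Box
constraints alone therefore do not guarantee separation. We show that
locally optimal controls nevertheless have uniformly separated states,
provided that the Tikhonov parameter is positive, the drug control enters the
sparsity term through a convex integrand, and its bounds are constant or
mildly regular. The box-constrained problem then has the same minimizers as a
problem with a regular potential, and the same first-order conditions hold.
For the $L^1$ sparsity term, we also characterize quadratic growth by a
second-order condition.
\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^3$ is a bounded domain with $C^\infty$ boundary
$\Gamma$ and outer unit normal $\nn$. For a final time $T>0$ we write
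$Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. Our subject is the
following problem, posed by Colli, Rocca and Sprekels in \cite{CRS2}.

\medskip\noindent
\CP\quad Minimize
\begin{equation}\label{cost}
\mathcal J(\vp,\bu):=\frac{b_1}2\int_Q|\vp-\widehat\vp_Q|^2
+\frac{b_2}2\int_\Omega|\vp(T)-\widehat\vp_\Omega|^2
+\frac{b_3}2\int_Q|\bu|^2+\kappa\,\G(\bu)
\end{equation}
subject to
\begin{align}
&\alpha\dtt\mu+\dt\vp-\Delta\mu=P(\vp)N-\hh(\vp)u_1&&\text{in }Q,\label{s1}\\
&\tau\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp-P(\vp)N+u_2&&\text{in }Q,\label{s3}\\
&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\Sigma,\label{s4}\\
&(\mu,\dt\mu,\vp,\sigma)(0)=(\mu_0,\mu_0',\vp_0,\sigma_0)&&\text{in }\Omega,
\label{s5}
\end{align}
where $N:=\sigma+\chi(1-\vp)-\mu$, and to the box constraints
\begin{equation}\label{box}
\bu\in\uad:=\{(u_1,u_2)\in L^\infty(Q)^2:\
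\underline u_i\le u_i\le\widehat u_i\text{ a.e. in }Q,\ i=1,2\}.
\end{equation}

The state system is a relaxed form of the model of \cite{HZO}. Its unknowns
are the tumor phase $\vp$, the chemical potential $\mu$ and the nutrient
$\sigma$. The control $u_1$ describes a drug, whose action is weighted by
$\hh$, and $u_2$ is a nutrient supply. Proliferation and chemotaxis are
modeled by $P$ and $\chi$. The standard choice of the sparsity term is
\begin{equation}\label{L1}
\G(\bu)=\int_Q(|u_1|+|u_2|).
\end{equation}
We consider singular potentials $F$, whose derivatives blow up at the ends
$r_\pm$ of a bounded interval. The main example is
\[
F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2,\qquad -1<r<1 .
\]

Well-posedness of \eqref{s1}--\eqref{s5} was proved in \cite{CRS1}, following
the work \cite{CS1,CS2} on the viscous Cahn--Hilliard equation with the same
relaxation. In \cite{CRS2}, first-order necessary conditions for \CP\ were
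derived for regular potentials. For singular potentials, the method of
\cite{CRS2} needs all admissible states to be separated from $r_\pm$, and
this was known only under a bound for $u_1$ in $L^2(0,T;H^1(\Omega))$. The
constraints \eqref{box} give no such bound. Hence \cite[Sect.~4]{CRS2} treats
three substitutes for \CP, in which $u_1$ is fixed, has a prescribed spatial
profile, or passes through a smoothing operator. The later paper \cite{CRS3}
on the limit $\alpha\searrow0$ keeps $u_1$ fixed, partly for the same reason.
Second-order conditions are available for parabolic relaxation
\cite{CSS,ST2}, but were left aside in \cite{CRS2}.

Here we treat \CP\ itself, for the initial data admitted in
\cite[Sect.~4]{CRS2}. We first determine how much regularity of $u_1$
separation requires. For $F_{\log}$, it is enough that the controls are
bounded and $u_1\in L^1(0,T;H^{1/2}(\Omega))$ (Theorem~\ref{T:sep}). If
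$\hh>0$ on $(-1,1]$, then the exponent $1/2$ is optimal for every $\Omega$
and every $T$: there is a bounded control, with $u_1\in
L^1(0,T;H^s(\Omega))$ for all $s<1/2$, whose state attains the value $1$
(Theorem~\ref{T:loss}). So the obstruction met in \cite{CRS2} cannot be
removed by better estimates for the state system.

Our main result is that the obstruction disappears at optimal controls.
Suppose that $b_3>0$, that $u_1$ enters $\G$ through a convex integrand, and
that $\underline u_1,\widehat u_1$ have some regularity in space or in time;
constants, and all time-independent bounded functions, are allowed. Then the
states of all locally optimal controls are uniformly separated, and the
first-order conditions of the regular case hold unchanged
(Theorem~\ref{T:main}). In fact, \CP\ has exactly the same minimizers as a
problem with a regular potential (Theorem~\ref{T:exact}). For the sparsity
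term \eqref{L1}, this leads to necessary and sufficient second-order
conditions on the same critical cone (Theorem~\ref{T:soc}).

Several of our tools are borrowed. The counterexample exploits the classical
phase shift of a wave at a caustic, which we describe by superposing plane
waves as in \cite{Lud,Dui}. The case $s=1/2$ uses a frequency splitting in
the manner of \cite{BG}, and it parallels the separation theorem for the
planar Cahn--Hilliard equation \cite{MZ}. The idea that an optimality system
can make a truncation inactive appears, for other problems, in \cite{CW}; see
also \cite{AQ}. The adapted cost functional goes back to Barbu \cite{Bar}.
Once separation is known, the second-order analysis follows the implicit
function approach of \cite{ST1} and the arguments of \cite{CHW}.

Section~2 fixes the setting and gives estimates that are uniform with respect
to the potential. Section~3 contains sufficient conditions for separation,
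and Section~4 the counterexample. The control problem is studied in
Section~5. Section~6 comments on sparsity and on the assumptions.

We use the H\"older and Young inequalities and the embeddings
$H^1(\Omega)\subset L^6(\Omega)$ and $H^2(\Omega)\subset C^0(\ov\Omega)$
without comment. The value of the constant $C$ may change from line to line.

\section{General setting and the state system}

Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\dn v=0\}$.
The norm of $H$ is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm over
$\Omega$ or $Q$. We put $\U:=L^\infty(Q)^2$ and
\begin{align*}
\X:={}&\bigl(H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)\bigr)\\
&\times\bigl(W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)
\cap C^0(\ov Q)\bigr)\\
&\times\bigl(H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W)\bigr).
\end{align*}
The following assumptions, which are those of \cite{CRS2} in the singular
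case, are in force in the whole paper.
\begin{itemize}
\item[\bf(A1)] $\alpha,\tau,\chi>0$.
\item[\bf(A2)] $F=F_1+F_2$, where $F_2\in C^3(\R)$ and $F_2'$ is Lipschitz
continuous. The function $F_1:\R\to[0,+\infty]$ is convex and lower
semicontinuous, and $F_1(0)=0$. For some $-\infty<r_-<0<r_+<+\infty$, it is
of class $C^3$ on $(r_-,r_+)$, with $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.
\item[\bf(A3)] $P,\hh\in C^2(\R)$ are nonnegative and bounded, with bounded
first and second derivatives.
\item[\bf(A4)] $\mu_0\in W$, $\mu_0'\in V$, $\sigma_0\in V\cap
L^\infty(\Omega)$, $\vp_0\in W$, and $\vp_0(\ov\Omega)\subset(r_-,r_+)$.
\end{itemize}
We speak of the \emph{logarithmic case} if $r_\pm=\pm1$ and
$F_1'(r)=\ln\frac{1+r}{1-r}$.

Fix a compact interval $I_0\subset(r_-,r_+)$ whose interior contains $0$ and
$\vp_0(\ov\Omega)$. From now on, the letter $I$, with or without indices,
denotes a compact interval with $I_0\subset I\subset(r_-,r_+)$. Let $\FF(I)$
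be the set of regular potentials $\wt F=\wt F_1+F_2$ such that
\[
\wt F_1\in C^3(\R)\text{ is convex},\qquad \wt F_1=F_1\text{ on }I,\qquad
\lim_{r\to\pm\infty}\wt F_1'(r)=\pm\infty .
\]
This set is nonempty. Indeed, one can take $\wt F_1(0)=\wt F_1'(0)=0$ and
$\wt F_1''=\vartheta F_1''+1-\vartheta$, where $\vartheta\in
C_c^\infty(r_-,r_+)$, $0\le\vartheta\le1$, and $\vartheta=1$ on $I$. We also
fix increasing intervals $I_k$, $k\ge1$, with union $(r_-,r_+)$, and
potentials $F^k\in\FF(I_k)$.

A \emph{solution} is a triple $(\mu,\vp,\sigma)\in\X$ that satisfies
\eqref{s1} and its boundary condition in the variational sense,
\eqref{s2}--\eqref{s3} a.e., and \eqref{s5}. For the potential $F$, we
require in addition that $r_-<\vp<r_+$ a.e.\ and $F_1'(\vp)\in
L^\infty(0,T;H)$.

\begin{theorem}[{\cite[Thm.~2.2]{CRS1}, \cite[Thm.~2.2]{CRS2}}]\label{T:wp}
For every $\bu\in\U$, the state system has a unique solution $\Sol(\bu)$. It
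also has a unique solution $\wt\Sol(\bu)$ when $F$ is replaced by
$\wt F\in\FF(I_0)$.
\end{theorem}

We write $\Sol_k$ for the solution operator belonging to $F^k$.

\begin{definition}
A control $\bu\in\U$ is \emph{$I$-separated} if the phase component of
$\Sol(\bu)$ satisfies $\vp(\ov Q)\subset I$. It is \emph{separated} if this
holds for some $I$.
\end{definition}

By uniqueness, for $\wt F\in\FF(I)$ we have
\begin{equation}\label{same}
\Sol(\bu)=\wt\Sol(\bu)\quad\text{whenever one of the two phase components
has range in }I.
\end{equation}
We record two more facts. The Neumann heat semigroup maps $H$ into
$L^\infty(\Omega)$ with norm at most $Ct^{-3/4}$ on bounded time intervals.
Hence, for $c\in\{1,\tau\}$, solutions of $c\,\dt z-\Delta z=f$, $\dn z=0$
satisfy
\begin{equation}\label{heat}
\|z\|_\infty\le\|z(0)\|_\infty+K_0\|f\|_{L^\infty(0,T;H)}.
\end{equation}
Next, if $(\mu,\vp,\sigma)\in\X$, then $\dt\vp$ and $\nabla\vp$ belong to
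$L^2(0,T;L^4(\Omega))$. Therefore
\begin{equation}\label{prod}
\|P(\vp)v\|_{H^1(Q)}+\|\hh(\vp)v\|_{H^1(Q)}
\le C\bigl(1+\|(\mu,\vp,\sigma)\|_\X\bigr)
\|v\|_{H^1(0,T;H)\cap L^\infty(0,T;V)} .
\end{equation}

The estimates below are those of \cite{CRS1}. We go through them because we
need to know how they depend on the control and on the potential. Here and
later,
\[
g:=\mu+\chi\sigma-F_2'(\vp).
\]

\begin{lemma}\label{L:unif}
{\rm(i)} There is a constant $K_1$ such that, for all $\bu\in\U$ and all
potentials in $\FF(I_0)\cup\{F\}$, the solution satisfies
\begin{equation}\label{unif}
\|(\mu,\vp,\sigma)\|_\X+\|\sigma\|_\infty\le K_1(1+\|\bu\|_\infty).
\end{equation}
{\rm(ii)} If $\bu^k\to\bu$ weakly star in $\U$, then the phase components of
$\Sol_k(\bu^k)$ converge in $C^0(\ov Q)$ to that of $\Sol(\bu)$.
\end{lemma}

\begin{proof}
Let first $\wt F\in\FF(I_0)$. In this part, ``bounded'' means bounded by
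$C(1+\|\bu\|_\infty)$, with $C$ independent of $\bu$ and $\wt F$. Test
\eqref{s1}, \eqref{s2}, \eqref{s3} by $\dt\mu$, $\dt\vp$, $\sigma$. The convex
part of the potential contributes only $\int_\Omega\wt F_1(\vp(t))\ge0$ on
the left and $\int_\Omega F_1(\vp_0)$ on the right. Since $P$, $\hh$ and
$F_2''$ lie in $L^\infty(\R)$, the quantity
$E:=\|\dt\mu\|^2+\|\mu\|_V^2+\|\vp\|_V^2+\|\sigma\|^2$ satisfies
\[
E(t)+\int_0^t\bigl(\|\dt\vp\|^2+\|\nabla\sigma\|^2\bigr)
\le C(1+\|\bu\|_\infty)^2+C\int_0^tE ,
\]
and Gronwall's lemma applies. By convexity,
$\int_\Omega(-\Delta\vp)\wt F_1'(\vp)\ge0$, so that
\begin{equation}\label{ell}
\|\Delta\vp\|^2+\|\wt F_1'(\vp)\|^2\le\|g-\tau\dt\vp\|^2
\quad\text{a.e. in }(0,T).
\end{equation}
Thus $\vp$ is bounded in $L^2(0,T;W)$. Parabolic regularity in \eqref{s3}
then bounds $\sigma$ in the third factor of $\X$, and $g$ is bounded in
$H^1(0,T;H)$. The function $w:=\dt\vp$ solves, in $L^2(0,T;V^*)$,
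\[
\tau\dt w-\Delta w+\wt F_1''(\vp)w=\dt g,\qquad
\tau w(0)=\Delta\vp_0-F_1'(\vp_0)+g(0)\in H .
\]
Testing by $w$ and using $\wt F_1''\ge0$, we bound $w$ in
$L^\infty(0,T;H)\cap L^2(0,T;V)$. Now \eqref{ell} bounds $\vp$ in
$L^\infty(0,T;W)$ and $\wt F_1'(\vp)$ in $L^\infty(0,T;H)$. Finally,
\eqref{heat} applied to \eqref{s3} bounds $\|\sigma\|_\infty$, and \eqref{s1}
bounds $\dtt\mu$. This proves \eqref{unif} for $\wt F$.

Let now $(\mu_k,\vp_k,\sigma_k)=\Sol_k(\bu^k)$. A subsequence converges weakly
star in the above spaces to some $(\mu,\vp,\sigma)\in\X$, and $\vp_k\to\vp$
uniformly by \cite[Sect.~8, Cor.~4]{Sim}. At points where
$\vp\notin(r_-,r_+)$, monotonicity and (A2) give
$|(F_1^k)'(\vp_k)|\to\infty$. By Fatou's lemma, these points form a null set.
At all other points, $(F_1^k)'(\vp_k)\to F_1'(\vp)$, so this convergence also
holds weakly star in $L^\infty(0,T;H)$. We can pass to the limit in the
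equations and obtain $(\mu,\vp,\sigma)=\Sol(\bu)$. This proves (ii). Taking
$\bu^k=\bu$ and using lower semicontinuity, we get \eqref{unif} for $F$.
\end{proof}

\section{Sufficient conditions for separation}

For $v\in L^2(Q)$ and $0<s<1$, we introduce the possibly infinite seminorms
\begin{align*}
[v]_s&:=\int_0^T\Bigl(\int_\Omega\int_\Omega
\frac{|v(x,t)-v(y,t)|^2}{|x-y|^{3+2s}}\,dx\,dy\Bigr)^{1/2}dt,\\
[v]_{BV}&:=\sup_{0<\delta<T}\frac1\delta\int_0^{T-\delta}
\|v(t+\delta)-v(t)\|\,dt .
\end{align*}
They correspond to the spaces $L^1(0,T;H^s(\Omega))$ and $BV(0,T;H)$.

\begin{definition}\label{D:ad}
The seminorms $[\cdot]_{BV}$ and $[\cdot]_s$ with $1/2<s<1$ are called
\emph{adequate}. In the logarithmic case, $[\cdot]_{1/2}$ is called adequate
as well.
\end{definition}

Each of the seminorms $[\cdot]_s$ and $[\cdot]_{BV}$ satisfies
\begin{equation}\label{calc}
[v]\le C\|v\|_{H^1(Q)},\qquad
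[\Psi(v_1,\dots,v_n)]\le C_\Psi\bigl([v_1]+\dots+[v_n]\bigr),
\end{equation}
provided that $|\Psi(a)-\Psi(a')|\le C_\Psi\sum_i|a_i-a_i'|$ on the range of
$(v_1,\dots,v_n)$.

Let $A:=\mathrm{Id}-\Delta$, with domain $W$, and $V_\nu:=D(A^{\nu/2})$. Then
$V_2=W$, and $V_\nu=H^\nu(\Omega)$ for $0\le\nu\le1$. Denote by $E_j$,
$j\ge0$, the spectral projection of $A$ for $[4^j,4^{j+1})$. Agmon's
inequality $\|v\|_\infty^2\le C\|v\|_V\|v\|_W$ gives $\|E_jv\|_\infty\le
C2^{3j/2}\|E_jv\|$. Summing over $j$, we find that
\begin{equation}\label{emb}
V_{1+s}\subset C^0(\ov\Omega)\quad\text{for }s>1/2,
\end{equation}
and that $v^{(n)}:=\sum_{j<n}E_jv$ satisfies
\begin{equation}\label{split}
\|v^{(n)}\|_\infty\le C\sqrt n\,\|v\|_{V_{3/2}},\qquad
\|v-v^{(n)}\|\le2^{-3n/2}\|v\|_{V_{3/2}} .
\end{equation}

We need two classical estimates for the wave equation.

\begin{lemma}\label{L:wave}
Let $y$ be the finite-energy solution of $\alpha\dtt y-\Delta y=f$,
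$\dn y=0$, and let $D:=\|y(0)\|_W+\|\dt y(0)\|_V$. Then
\begin{align}
\|y\|_{L^\infty(0,T;V_{1+s})}&\le
C\bigl(D+\|f\|_{L^1(0,T;H^s(\Omega))}\bigr)\qquad(0\le s\le1),\label{w1}\\
\|y\|_{L^\infty(0,T;W)}&\le
C\bigl(D+\|f\|_{L^\infty(0,T;H)}+[f]_{BV}\bigr).\label{w2}
\end{align}
\end{lemma}

\begin{proof}
Put $B:=(-\Delta/\alpha)^{1/2}$. The operators $B^{-1}\sin(tB)$, $0\le t\le
T$, are uniformly bounded from $V_s$ to $V_{1+s}$, so Duhamel's formula gives
\eqref{w1}. For $f\in W^{1,1}(0,T;H)$, the estimate \eqref{w2} follows from
\[
\int_0^tB\sin((t-t')B)f(t')\,dt'
=f(t)-\cos(tB)f(0)-\int_0^t\cos((t-t')B)\dt f(t')\,dt' .
\]
In general, apply this on $(0,T-\delta)$ to the averages
$\delta^{-1}\int_t^{t+\delta}f$. Their derivatives have $L^1(0,T-\delta;H)$
norm at most $[f]_{BV}$, and we may let $\delta\searrow0$.
\end{proof}

\begin{lemma}\label{L:comp}
Let $(\mu,\vp,\sigma)=\Sol(\bu)$ and $0\le g_1\in L^\infty(0,T;H)$. If
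$\max I_0\le b<r_+$ and $g\le F_1'(b)+g_1$, then
$\vp\le b+K_0\|g_1\|_{L^\infty(0,T;H)}$. If $r_-<b\le\min I_0$ and
$g\ge F_1'(b)-g_1$, then $\vp\ge b-K_0\|g_1\|_{L^\infty(0,T;H)}$.
\end{lemma}

\begin{proof}
Let $z\ge0$ solve $\tau\dt z-\Delta z=g_1$, $\dn z=0$, $z(0)=0$. In the first
case, $w:=\vp-b-z$ satisfies $w(0)\le0$ and
$\tau\dt w-\Delta w\le F_1'(b)-F_1'(\vp)$. The right-hand side is nonpositive
where $w>0$. Testing by $w^+$ gives $w\le0$, and \eqref{heat} concludes the
argument. The second case is symmetric.
\end{proof}

\begin{theorem}\label{T:sep}
Assume {\rm(A1)--(A4)}, and let $[\cdot]$ be adequate. For every $R>0$ there
is a compact interval $I\subset(r_-,r_+)$ such that all $\bu\in\U$ with
$\|\bu\|_\infty+[u_1]\le R$ are $I$-separated.
\end{theorem}

\begin{proof}
The constants in this proof depend only on $R$ and the data. The source in
the wave equation for $\mu$ has two parts. The part $P(\vp)N-\dt\vp$ is
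bounded in $L^2(0,T;V)$, by \eqref{prod} and \eqref{unif}. The part
$-\hh(\vp)u_1$ is bounded in $L^\infty(Q)$, and \eqref{calc} gives
$[\hh(\vp)u_1]\le C([\vp]+[u_1])\le C$. We apply Lemma~\ref{L:wave} to each
part.

If $[\cdot]$ is not $[\cdot]_{1/2}$, then \eqref{emb} yields
$\|\mu\|_\infty\le C$, whence $\|g\|_\infty\le C$. The assertion follows from
(A2) and Lemma~\ref{L:comp} with $g_1=0$.

In the remaining case the potential is logarithmic, and $\mu$ is bounded in
$L^\infty(0,T;V_{3/2})$. By \eqref{split}, for every $n\ge1$,
\[
|g|\le C_1\sqrt n+g_1,\qquad g_1:=|\mu-\mu^{(n)}|,\qquad
\|g_1\|_{L^\infty(0,T;H)}\le C_12^{-3n/2}.
\]
The number $b$ with $F_1'(b)=C_1\sqrt n$ satisfies
$1-b=2/(1+e^{C_1\sqrt n})\ge e^{-C_1\sqrt n}$, and $I_0\subset[-b,b]$ for
large $n$. Lemma~\ref{L:comp}, applied with $\pm b$, gives
\[
|\vp|\le1-e^{-C_1\sqrt n}+K_0C_12^{-3n/2}.
\]
For a sufficiently large $n$, independent of $\bu$, this bound is less than
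$1$.
\end{proof}

\section{Loss of separation}

\subsection{An unbounded wave with a bounded source}

In $\R^3$, Kirchhoff's formula shows that a bounded source produces a bounded
wave. In a smooth bounded domain this always fails. A wave front can pass
through a caustic, which turns a kink into a logarithmic kink, and the
boundary can then focus it at a point.

\begin{lemma}\label{L:focus}
There are $(x^*,t^*)\in Q$ and $f\in L^\infty(Q)$, with
$f\in L^\infty(0,T;H^s(\Omega))$ for all $s<1/2$, such that the solution of
\[
\alpha\dtt m-\Delta m=f\ \text{ in }Q,\qquad\dn m=0\ \text{ on }\Sigma,\qquad
m(0)=\dt m(0)=0
\]
satisfies $m+\ln\varrho\in L^\infty(Q)$, where
$\varrho(x,t):=(|x-x^*|^2+|t-t^*|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Since $T$ is arbitrary, we may rescale time and assume that $\alpha=1$. We
construct the wave in reversed time, so that it leaves $x^*$ at time $0$.

\step{Step 1: a reflected ray}
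Take a point of $\Gamma$ at maximal distance from some point of $\Omega$.
After a rigid motion, this boundary point is the origin,
$\ov\Omega\subset\{x_3\ge0\}$, and near the origin $\Omega$ is given by
\[
x_3>\tfrac12(c_1x_1^2+c_2x_2^2)+O(|x_1|^3+|x_2|^3),\qquad c_1,c_2>0 .
\]
For small $\varepsilon>0$, put
\[
\varepsilon':=\sqrt{1-\varepsilon^2},\quad
e_\pm:=(\varepsilon',0,\pm\varepsilon),\quad d:=\varepsilon/c_1,\quad
x^*:=-d\,e_-,\quad c_3:=1/d-2\varepsilon c_2 .
\]
For $0<\ell\le3d/2$, the points $\pm\ell e_\pm$ have height
$\ell\varepsilon$, while the boundary below them has height at most
$\frac34\ell\varepsilon+O(\ell\varepsilon^2)$. We fix $\varepsilon$ so small
that these points lie in $\Omega$, that $c_3>0$, and that $4d<T$. Then, for
$-d/2\le t\le5d/2$,
\begin{equation}\label{rays}
(t-d)e_\pm\in\Omega\ \text{ if }\pm(t-d)>0,\qquad
(t-d)e_\pm\notin\ov\Omega\ \text{ if }\pm(t-d)<0 .
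\end{equation}

\step{Step 2: the phases}
Parametrize $\Gamma$ near the origin as a graph $z=z(\zeta)$, where
$\zeta=(z_1,z_2)$ ranges over a small open disc $Z$ centered at $0$. Define
\[
\omega_-(\zeta):=\frac{z-x^*}{|z-x^*|},\qquad
\omega_+(\zeta):=\omega_--2(\omega_-\cdot\nn(z))\,\nn(z),
\]
\[
\Phi_\pm(x,\zeta):=|z-x^*|+(x-z)\cdot\omega_\pm .
\]
Below, $\partial_i=\partial/\partial\zeta_i$. At $\zeta=0$ we have
$\nn=(0,0,-1)$, $\partial_1\nn=(c_1,0,0)$ and $\partial_2\nn=(0,c_2,0)$. Hence
$\omega_\pm(0)=e_\pm$ and, at $\zeta=0$,
\begin{align*}
\partial_1\omega_-&=c_1(\varepsilon,0,\varepsilon'),&
\partial_2\omega_-&=(0,1/d,0),\\
\partial_1\omega_+&=c_1(-\varepsilon,0,\varepsilon'),&
\partial_2\omega_+&=(0,c_3,0).
\end{align*}
For small $Z$, both $\omega_\pm$ are therefore diffeomorphisms onto open
subsets of the unit sphere. The vectors $\omega_+$ and $\omega_-$ have the
same tangential part, so $\partial_i\Phi_\pm=(x-z)\cdot\partial_i\omega_\pm$.
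Consequently, $\zeta$ is a critical point of $\Phi_\pm(x,\cdot)$ if and only
if $x=z+\ell\omega_\pm$ for some $\ell\in\R$. The critical value is then
$|z-x^*|+\ell$, and the Hessian is
\[
\HH_\pm(\zeta,\ell)=-\bigl(\partial_jz\cdot\partial_i\omega_\pm
+\ell\,\partial_i\omega_\pm\cdot\partial_j\omega_\pm\bigr)_{i,j=1,2}.
\]
In particular,
\[
\HH_-(0,0)=-\diag(c_1\varepsilon,\,1/d),\qquad
\HH_+(0,\ell)=-\diag\bigl(c_1^2(\ell-d),\,c_3(1+c_3\ell)\bigr).
\]
The change of sign at $\ell=d$ is the caustic. We shrink $Z$ so that, for all
$\zeta\in Z$:
\begin{itemize}
\item[(a)] $\HH_-(\zeta,0)$ is negative definite, and $\det\HH_+(\zeta,0)<0$;
\item[(b)] $\HH_+(\zeta,t-|z-x^*|)$ is negative definite for
$9d/4\le t\le5d/2$;
\item[(c)] for $\zeta'\in Z\setminus\{\zeta\}$, the chord
$z(\zeta')-z(\zeta)$ is not parallel to $\omega_\pm(\zeta)$.
\end{itemize}
Condition (c) can be met because $e_\pm$ are transversal to $\Gamma$.

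\step{Step 3: two free waves}
Let $0\le a\in C_c^\infty(Z)$ with $a(0)>0$, and consider the closed sets
\[
\Lambda_\pm:=\bigl\{\bigl(z+(t-|z-x^*|)\omega_\pm,\,t\bigr):\
\zeta\in\supp a,\ t\in\R\bigr\}.
\]
By \eqref{rays} and compactness, we can take $\supp a$ so small that
\begin{gather}
\Lambda_-\cap\bigl(\ov\Omega\times[\tfrac{5d}4,\tfrac{3d}2]\bigr)=\emptyset,
\qquad
\Lambda_+\cap\bigl(\ov\Omega\times[\tfrac d2,\tfrac{3d}4]\bigr)=\emptyset,
\label{miss}\\
\Lambda_\pm\cap\bigl(\Gamma\times[-\tfrac d2,\tfrac{5d}2]\bigr)
\subset z(Z)\times(\tfrac{3d}4,\tfrac{5d}4).\label{hit}
\end{gather}
With $a_\pm:=a\,|\det\HH_\pm(\cdot,0)|^{1/2}$, we set
\begin{gather*}
U_-(x,\lambda):=\int_Ze^{i\lambda\Phi_-}a_-\,d\zeta,\qquad
U_+(x,\lambda):=-i\int_Ze^{i\lambda\Phi_+}a_+\,d\zeta,\\
M_\pm(x,t):=\operatorname{Re}\int_1^\infty e^{-i\lambda t}\,
U_\pm(x,\lambda)\,\frac{d\lambda}\lambda .
\end{gather*}
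The substitution $\xi=\lambda\omega_\pm(\zeta)$ turns the last integral into
$\int_{|\xi|>1}e^{i(x\cdot\xi-t|\xi|)}\beta_\pm(\xi)\,d\xi$, where
$|\beta_\pm(\xi)|\le C|\xi|^{-3}$. By Plancherel's theorem, $M_\pm$ are
solutions of the free wave equation with
\begin{equation}\label{Mreg}
M_\pm\in C^0(\R;H^{1+s}(\R^3))\cap C^1(\R;H^s(\R^3))\qquad
\text{for all }s<1/2 .
\end{equation}
Up to smooth functions of $\vartheta$, the integrals
$\int_1^\infty\cos(\lambda\vartheta)\,d\lambda/\lambda$ and
$\int_1^\infty\sin(\lambda\vartheta)\,d\lambda/\lambda$ equal
$-\ln|\vartheta|$ and $\frac\pi2\sgn\vartheta$. Hence, modulo
$C^\infty(\R^4)$,
\begin{equation}\label{Mreal}
M_-=-\int_Za_-\ln|\Phi_--t|\,d\zeta,\qquad
M_+=\frac\pi2\int_Za_+\sgn(\Phi_+-t)\,d\zeta .
\end{equation}
We draw three conclusions from \eqref{Mreal}.

First, $M_\pm$ is smooth outside $\Lambda_\pm$. Indeed, if
$(x,t)\notin\Lambda_\pm$, then $\Phi_\pm-t$ can be used as one of the two
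integration variables near each of its zeros in $\supp a$.

Second, with $c_0:=\int_Za_-\,d\zeta>0$,
\begin{equation}\label{Mlog}
M_+\ \text{ and }\ M_-+c_0\ln(|x-x^*|+|t|)\ \text{ are locally bounded in }
\R^4 .
\end{equation}
For $M_+$ this is clear. For $M_-$, note that $\Phi_-=(x-x^*)\cdot\omega_-$,
and divide the argument of the logarithm by $|x-x^*|+|t|$. The remaining
integral is at most a constant times
\[
\int_{S^2}\bigl|\ln|y\cdot\omega-t'|\bigr|\,d\omega
=2\pi\int_{-1}^1\Bigl|\ln\bigl||y|\vartheta-t'\bigr|\Bigr|\,d\vartheta ,
\qquad\text{where }|y|+|t'|=1,
\]
and this is uniformly bounded.

Third,
\begin{equation}\label{Mlip}
\dt M_+\ \text{ is bounded on }\ \Omega\times(\tfrac{9d}4,\tfrac{5d}2).
\end{equation}
To see this, take a point of the compact set
$\ov\Omega\times[\frac{9d}4,\frac{5d}2]\times\supp a$. At this point either
$\Phi_+\ne t$, or $\nabla_\zeta\Phi_+\ne0$, or, by (b), $\Phi_+(x,\cdot)$ has
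a nondegenerate maximum. In the last case, the Morse lemma with parameters
gives local coordinates $\wt\zeta\in\R^2$ in which
$\Phi_+=c(x)-|\wt\zeta|^2$. In all three cases, the set
$\{\zeta:t_1\le\Phi_+(x,\zeta)\le t_2\}$ has, locally and uniformly in $x$,
area at most $C(t_2-t_1)$. A finite covering shows that $M_+$ is uniformly
Lipschitz continuous in $t$, which is \eqref{Mlip}.

\step{Step 4: the source}
Choose smooth functions $\theta_\pm$ of $t$ such that
\[
\theta_-=1\text{ for }t\le\tfrac{5d}4,\quad
\theta_-=0\text{ for }t\ge\tfrac{3d}2,\qquad
\theta_+=1\text{ on }[\tfrac{3d}4,\tfrac{9d}4],\quad
\theta_+=0\text{ off }(\tfrac d2,\tfrac{5d}2).
\]
Let $\mathcal T:=(-d/2,T-d/2)$. On $\Omega\times\mathcal T$ we put
$M:=\theta_-M_-+\theta_+M_+$ and
\[
f_0:=(\dtt-\Delta)M=\sum_\pm\bigl(\theta_\pm''M_\pm+2\theta_\pm'\dt M_\pm\bigr).
\]
The function $f_0$ is bounded, by \eqref{miss}, \eqref{Mlog} and
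\eqref{Mlip}. By \eqref{Mreg}, it belongs to
$L^\infty(\mathcal T;H^s(\Omega))$ for all $s<1/2$.

\step{Step 5: the boundary condition}
As a distribution in $t$, the function $M$ depends smoothly on $x$. So
$\dn M$ is well defined, and Green's formula holds in the sense of
distributions in $t$. We claim that
\begin{equation}\label{trace}
\dn M\in H^{5/4}(\Gamma\times\mathcal T).
\end{equation}
By \eqref{hit}, $\dn M$ is smooth outside a compact subset of
$z(Z)\times(\frac{3d}4,\frac{5d}4)$, and on the latter set $\theta_\pm=1$.
Let $x=z(\zeta')$, with $\zeta'$ in a compact subset of $Z$. By (c), the only
critical point of $\Phi_\pm(x,\cdot)$ is $\zeta'$. The stationary phase
formula with parameters (\cite[Sect.~7.7]{Hor}, \cite[Sect.~1.1]{Sog}) states
that, for a smooth amplitude $b$ with compact support in $\zeta$,
\[
\int_Ze^{i\lambda\Phi_\pm}b\,d\zeta=\frac{2\pi}\lambda\,e^{i\lambda|x-x^*|}
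\Bigl(\frac{e^{i\pi\varsigma_\pm/4}\,b(x,\zeta')}
{|\det\HH_\pm(\zeta',0)|^{1/2}}+O(\lambda^{-1})\Bigr).
\]
Here $\varsigma_\pm$ is the signature of $\HH_\pm(\zeta',0)$, and all
$\zeta'$-derivatives of the remainder are $O(\lambda^{-1})$ as well. By (a),
$\varsigma_-=-2$ and $\varsigma_+=0$. The factor $-i$ in $U_+$ compensates for
this difference. Indeed, taking $b=(\omega_\pm\cdot\nn(x))a_\pm$, we get
\[
\dn U_\pm(x,\lambda)=2\pi e^{i\lambda|x-x^*|}
\bigl(a(\zeta')\,\omega_\pm(\zeta')\cdot\nn(x)+O(\lambda^{-1})\bigr).
\]
Since $\omega_+\cdot\nn=-\omega_-\cdot\nn$, the leading terms cancel in the
sum. Thus the tangential derivatives of order $j\ge0$ of
$\lambda^{-1}\dn(U_-+U_+)$ are $O(\lambda^{j-2})$. Interpolation in the
tangential variables and Plancherel's theorem in $t$ now give \eqref{trace},
because $\int_1^\infty\lambda^{5/2-4}\,d\lambda<\infty$.

\step{Step 6: conclusion}
Extend $\dn M$ to a compactly supported element of
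$H^{5/4}(\Gamma\times\R)$. The trace theorem \cite[Chap.~1]{LM} provides
$w\in H^{11/4}(\Omega\times\R)$ with $\dn w=\dn M$ on
$\Gamma\times\mathcal T$. As $M=0$ for $t\ge5d/2$, we may assume after a
cutoff that $w=0$ for $t\ge3d$. Since $11/4>2$, the function $w$ is bounded.
Moreover, $(\dtt-\Delta)w\in L^2(\mathcal T;H^{3/4}(\Omega))$. The difference
$M-w$ is a finite-energy solution of the homogeneous Neumann problem with
source $f_0-(\dtt-\Delta)w$, and it vanishes for $t\ge3d$.

Put $t^*:=T-d/2>3d$ and $f(x,t):=c_0^{-1}f_0(x,t^*-t)$. Then the function
\[
c_0m(x,t)-(M-w)(x,t^*-t)
\]
solves the homogeneous Neumann problem in $Q$, with zero initial data and a
source in $L^2(0,T;H^{3/4}(\Omega))$. It is bounded, by \eqref{w1} and
\eqref{emb}. The assertion now follows from \eqref{Mlog}.
\end{proof}

\subsection{A bounded control that produces a pure phase}

\begin{theorem}\label{T:loss}
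Assume {\rm(A1)--(A4)} in the logarithmic case, and let $\hh>0$ on $(-1,1]$.
Then there is $\bu^\sharp\in\U$, with $u_1^\sharp\in L^1(0,T;H^s(\Omega))$ for
all $s<1/2$, whose phase component $\vp^\sharp$ equals $1$ at a point of $Q$.
Consequently, all $\bu\in\U$ with $u_1\in L^1(0,T;H^s(\Omega))$ are separated
if and only if $s\ge1/2$.
\end{theorem}

\begin{proof}
Take $f$, $m$ and $\varrho$ from Lemma~\ref{L:focus}. For $L\ge1$, let
$(\mu,\vp,\sigma)$ solve the auxiliary state system in which $P$ and $\hh$ are
replaced by the constants $P(1)$ and $1$, and the control is $(-Lf,0)$.
Lemma~\ref{L:unif}, applied to this system, gives
$\|(\mu,\vp,\sigma)\|_\X+\|\sigma\|_\infty\le CL$, with $C$ independent of
$L$. The function $\mu-Lm$ has initial data $(\mu_0,\mu_0')$ and source
$P(1)N-\dt\vp$, whose norm in $L^2(0,T;V)$ is at most $CL$. By \eqref{w1},
there is $C_0>0$, independent of $L$, such that
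\begin{equation}\label{glog}
|\mu+L\ln\varrho|+|g+L\ln\varrho|\le C_0L\quad\text{a.e. in }Q .
\end{equation}

Fix $\varrho_0\in(0,e^{-2C_0}]$ such that the closed ball
$\{\varrho\le\varrho_0\}$ of $\R^4$ lies in $Q$. In this ball,
$g\ge\frac L2\ln(1/\varrho)$. Put $\underline\vp:=1-2\varrho^2/\varrho_0^2$.
We can fix $L$ so large that, for $0<\varrho<\varrho_0$,
\[
\tau\dt\underline\vp-\Delta\underline\vp+F_1'(\underline\vp)
\le\frac{4\tau+12}{\varrho_0^2}+2\ln\frac1\varrho
\le\frac L2\ln\frac1\varrho\le g .
\]
Outside the ball we have $\underline\vp\le-1\le\vp$. Subtracting the phase
equation and testing by $(\underline\vp-\vp)^+$, we find by monotonicity that
$\underline\vp\le\vp$. Thus
\begin{equation}\label{touch}
0\le1-\vp\le2\varrho^2/\varrho_0^2\quad\text{in }\ov Q,
\end{equation}
and in particular $\vp(x^*,t^*)=1$.

It remains to restore the given $P$ and $\hh$. By \eqref{glog}, $g$ is bounded
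from below. Lemma~\ref{L:comp} gives $\min_{\ov Q}\vp>-1$, and hence
$\min_{\ov Q}\hh(\vp)>0$. Define
\[
u_2^\sharp:=(P(\vp)-P(1))N,\qquad
u_1^\sharp:=\frac{u_2^\sharp-Lf}{\hh(\vp)} .
\]
By \eqref{glog} and \eqref{touch}, $|u_2^\sharp|\le
C\varrho^2(1+|\ln\varrho|)$, so that $\bu^\sharp\in\U$. By \eqref{prod},
$u_2^\sharp\in H^1(Q)$, and then \eqref{calc} shows that
$[u_1^\sharp]_s<\infty$ for $0<s<1/2$. Substitution in
\eqref{s1}--\eqref{s5} gives $(\mu,\vp,\sigma)=\Sol(\bu^\sharp)$. The last
assertion follows by combining this with Theorem~\ref{T:sep}.
\end{proof}

The construction gives no smallness or sign information on $\bu^\sharp$. It
shows that separation fails in $\uad$ when the box is large enough.

\section{The optimal control problem}

We now add the following assumptions.
\begin{itemize}
\item[\bf(A5)] $b_1,b_2,\kappa\ge0$, $b_3>0$, $\widehat\vp_Q\in L^2(Q)$, and
$\widehat\vp_\Omega\in V$.
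\item[\bf(A6)] $\G(\bu)=\int_Q\gamma(u_1)+\G_2(u_2)$. Here
$\gamma:\R\to[0,\infty)$ is convex and grows at most quadratically, and
$\G_2:L^2(Q)\to[0,\infty)$ is convex and continuous.
\item[\bf(A7)] $\underline u_i,\widehat u_i\in L^\infty(Q)$ and
$\underline u_i\le\widehat u_i$ for $i=1,2$. Moreover,
$[\underline u_1]+[\widehat u_1]<\infty$ for some adequate seminorm
$[\cdot]$, which is fixed from now on.
\end{itemize}
Note that (A7) restricts only the two thresholds, and not the controls
between them. It allows, for instance, $\underline u_1=0$ and
$\widehat u_1=\mathbf 1_{\Omega'\times(t_1,t_2)}$ with any measurable
$\Omega'\subset\Omega$.

For $\wt F\in\FF(I_0)$, let \CPt\ be the control problem with $\wt F$ in place
of $F$. We denote by $j$, $\wt j$ and $j_k$ the reduced cost functionals for
$F$, $\wt F$ and $F^k$, including the term $\kappa\G$. A control is
\emph{locally optimal in the sense of $L^\nu$}, $1\le\nu\le\infty$, if it
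minimizes the reduced cost in an $L^\nu(Q)^2$-neighborhood relative to
$\uad$. The case $\nu=\infty$ is the weakest of these notions.

\subsection{The adjoint system}

The adjoint system for a control $\bu$ with state $(\mu,\vp,\sigma)$ is
\begin{align}
&\alpha\dtt p-\Delta p=q-P(\vp)(p-r),\label{a1}\\
&-\tau\dt q-\dt p-\Delta q+F''(\vp)q=-\chi\Delta r
+\bigl(P'(\vp)N-\chi P(\vp)\bigr)(p-r)\notag\\
&\hspace{58mm}-\hh'(\vp)u_1p+b_1(\vp-\widehat\vp_Q),\label{a2}\\
&-\dt r-\Delta r=\chi q+P(\vp)(p-r),\label{a3}\\
&p(T)=\dt p(T)=r(T)=0,\qquad
\tau q(T)=b_2(\vp(T)-\widehat\vp_\Omega),\label{a4}
\end{align}
with homogeneous Neumann conditions. We put $\bd=(d_1,d_2):=(-\hh(\vp)p,r)$.
The following is known for regular potentials.

\begin{theorem}[{\cite[Sect.~3]{CRS2}}]\label{T:reg}
Assume {\rm(A1)--(A6)}, and replace $F$ by $\wt F\in\FF(I_0)$.
\begin{itemize}
\item[\rm(i)] On bounded subsets of $\U$, the map $\wt\Sol$ is Lipschitz
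continuous from the $L^2(Q)^2$ distance into $\X$.
\item[\rm(ii)] For every $\bu\in\U$, the adjoint system has a unique solution
with
\begin{equation}\label{adjreg}
\begin{gathered}
p\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W),\\
q,r\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad r\in L^\infty(Q).
\end{gathered}
\end{equation}
\item[\rm(iii)] The functional $\wt j-\kappa\G$ is Fr\'echet differentiable on
$\U$. Its derivative at $\bu$ is $\bv\mapsto\int_Q(\bd+b_3\bu)\cdot\bv$.
\end{itemize}
\end{theorem}

By \eqref{same}, statement (ii) also holds for $F$ at every separated control.
Furthermore, let $\ub\in\uad$ be $I'$-separated, let $I$ contain $I'$ in its
interior, and let $\wt F\in\FF(I)$. Then (i) and \eqref{same} imply that
\begin{equation}\label{near}
\Sol=\wt\Sol\ \text{ and }\ j=\wt j\quad
\text{in an $L^2(Q)^2$-neighborhood of $\ub$ relative to }\uad .
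\end{equation}

\begin{definition}
A control $\ub\in\uad$ is \emph{stationary} for \CPt\ if the associated $\bd$
satisfies
\begin{equation}\label{VI}
\int_Q(\bd+b_3\ub)\cdot(\bu-\ub)+\kappa\bigl(\G(\bu)-\G(\ub)\bigr)\ge0
\quad\text{for all }\bu\in\uad .
\end{equation}
It is stationary for \CP\ if it is separated and \eqref{VI} holds with the
$\bd$ belonging to $F$.
\end{definition}

By (iii) and the convexity of $\G$, locally optimal controls for \CPt\ are
stationary. The next lemma gives a bound for $\bd$ that does not involve any
separation constant.

\begin{lemma}\label{L:adj}
Assume {\rm(A1)--(A7)}. There is a constant $K_2$, independent of $\kappa$ and
$\G$, such that $\|\bd\|_{H^1(Q)}\le K_2$ for all $\bu\in\uad$ and all
$\wt F\in\FF(I_0)$.
\end{lemma}

\begin{proof}
Multiply \eqref{a1}, \eqref{a2}, \eqref{a3} by $-\dt p$, $q$, $-\dt r$, and
integrate over $\Omega\times(t,T)$. The term $\wt F_1''(\vp)q^2$ is
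nonnegative, and we discard it. The coefficients $F_2''(\vp)$, $P(\vp)$ and
$\hh'(\vp)u_1$ are uniformly bounded. By \eqref{unif}, so are $\|q(T)\|$,
$\|\vp-\widehat\vp_Q\|_2$ and $\|N\|_{L^\infty(0,T;V)}$. At a.e.\ time we
therefore have
\begin{align*}
\Bigl|\int_\Omega P'(\vp)N(p-r)q\Bigr|&\le C\|N\|_4\|p-r\|_4\|q\|
\le C\bigl(\|p\|_V^2+\|r\|_V^2+\|q\|^2\bigr),\\
\Bigl|\chi\int_\Omega q\,\Delta r\Bigr|&\le\tfrac12\|\nabla q\|^2+C\|r\|_V^2 .
\end{align*}
All other terms are handled by Young's inequality. We add the identities for
the time derivatives of $\|p\|^2$ and $\|r\|^2$. Then
$E:=\|\dt p\|^2+\|p\|_V^2+\|q\|^2+\|r\|_V^2$ satisfies
\[
E(t)+\int_t^T\bigl(\|\nabla q\|^2+\|\dt r\|^2\bigr)\le C+C\int_t^TE ,
\]
with $C$ independent of $\bu$ and $\wt F$. By Gronwall's lemma, $p$ and $r$
are uniformly bounded in $H^1(0,T;H)\cap L^\infty(0,T;V)$. Now apply
\eqref{prod}.
\end{proof}

\begin{lemma}\label{L:proj}
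Assume {\rm(A1)--(A7)}. There is an interval $I_*$, independent of $\kappa$
and $\G$, with the following property. If $\ub\in\uad$ satisfies \eqref{VI}
for some function $\bd$ with $\|\bd\|_{H^1(Q)}\le K_2$, then $\ub$ is
$I_*$-separated, and
\begin{equation}\label{proj}
\ov u_1=\max\bigl\{\underline u_1,\min\{\widehat u_1,\Theta(-d_1/b_3)\}\bigr\},
\qquad\Theta:=\bigl(\mathrm{Id}+\kappa b_3^{-1}\partial\gamma\bigr)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Take $u_2=\ov u_2$ in \eqref{VI}. It follows that $\ov u_1$ minimizes the
strictly convex functional
$\int_Q(\frac{b_3}2u^2+d_1u+\kappa\gamma(u))$ over
$\underline u_1\le u\le\widehat u_1$. Pointwise minimization gives
\eqref{proj}. The resolvent $\Theta$ is $1$-Lipschitz, so \eqref{calc} yields
\[
[\ov u_1]\le[\underline u_1]+[\widehat u_1]+CK_2/b_3 .
\]
Since $\uad$ is bounded in $\U$, Theorem~\ref{T:sep} provides $I_*$.
\end{proof}

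\subsection{First-order necessary optimality conditions}

We come to the main result. Separation is not assumed in it, either for $\ub$
or for any other admissible control.

\begin{theorem}\label{T:main}
Assume {\rm(A1)--(A7)}, and let $I_*\subset(r_-,r_+)$ be the compact interval
of Lemma~\ref{L:proj}. Let $\ub\in\uad$ be locally optimal for \CP\ in the
sense of $L^\infty$, with state $(\ov\mu,\ov\vp,\ov\sigma)$. Then
\[
\ov\vp(x,t)\in I_*\quad\text{for all }(x,t)\in\ov Q .
\]
The adjoint system has a unique solution with the regularity \eqref{adjreg},
the control $\ub$ is stationary, and \eqref{proj} holds. Moreover, there is
$\ov{\boldsymbol\lambda}\in\partial\G(\ub)$ such that, with
$\bd=(-\hh(\ov\vp)p,r)$,
\begin{equation}\label{VI2}
\int_Q\bigl(\bd+\kappa\ov{\boldsymbol\lambda}+b_3\ub\bigr)\cdot(\bu-\ub)\ge0
\quad\text{for all }\bu\in\uad .
\end{equation}
\end{theorem}

\begin{proof}
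Choose $\delta>0$ such that $\ub$ minimizes $j$ on the convex and weakly star
compact set $\U_\delta:=\{\bu\in\uad:\|\bu-\ub\|_\infty\le\delta\}$. Let
$\bu^k$ minimize the adapted cost
\[
j_k(\bu)+\tfrac12\|\bu-\ub\|_2^2
\]
on $\U_\delta$. Such a minimizer exists by the direct method, because the
compactness argument of Lemma~\ref{L:unif}(ii) also applies to a fixed regular
potential. Along a subsequence, $\bu^k\to\bu^*\in\U_\delta$ weakly star.
Lemma~\ref{L:unif}(ii) gives $\liminf j_k(\bu^k)\ge j(\bu^*)\ge j(\ub)$ and
$j_k(\ub)\to j(\ub)$. Since
\[
\tfrac12\|\bu^k-\ub\|_2^2\le j_k(\ub)-j_k(\bu^k),
\]
we conclude that $\bu^k\to\ub$ strongly in $L^2(Q)^2$.

Let $\bd^k$ belong to $\bu^k$ and $F^k$. By Theorem~\ref{T:reg}(iii), for all
$\bu\in\U_\delta$,
\[
\int_Q\bigl(\bd^k+b_3\bu^k+\bu^k-\ub\bigr)\cdot(\bu-\bu^k)
+\kappa\bigl(\G(\bu)-\G(\bu^k)\bigr)\ge0 .
\]
By Lemma~\ref{L:adj}, a subsequence of $\bd^k$ converges weakly in $H^1(Q)^2$
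to some $\bd^*$ of norm at most $K_2$. In the limit we obtain \eqref{VI}, with
$\bd^*$ in place of $\bd$, for all $\bu\in\U_\delta$. For arbitrary
$\bu\in\uad$, we insert $\ub+\vartheta(\bu-\ub)$ with small $\vartheta>0$ and
use the convexity of $\G$. This extends the inequality to $\uad$. By
Lemma~\ref{L:proj}, $\ub$ is $I_*$-separated.

Now \eqref{near} applies. It shows that $\ub$ is locally optimal, and hence
stationary, for a regular problem with the same state and the same adjoint
system. So $\ub$ is stationary for \CP, and Lemmas~\ref{L:adj}
and~\ref{L:proj} give \eqref{proj}. As $\G$ is continuous on $L^2(Q)^2$, the
sum rule for subdifferentials turns \eqref{VI} into \eqref{VI2}.
\end{proof}

The singular potential can thus be replaced by a regular one without any
error in the minimizers.

\begin{theorem}\label{T:exact}
Assume {\rm(A1)--(A7)}. Let $I$ contain $I_*$ in its interior, and let
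$\wt F\in\FF(I)$. Then \CP\ and \CPt\ have the same stationary controls and,
for each $\nu\in[1,\infty]$, the same locally optimal controls in the sense of
$L^\nu$. They also have the same minimal value and the same nonempty set of
global minimizers.
\end{theorem}

\begin{proof}
A stationary control for \CP\ is separated, so it is stationary for some
potential in $\FF(I_0)$. By Lemmas~\ref{L:adj} and~\ref{L:proj}, a stationary
control of either problem is therefore $I_*$-separated. Its state and its
adjoint state are then the same for $F$ and $\wt F$, which proves the first
claim. Locally optimal controls of either problem are stationary, and
$j=\wt j$ near them by \eqref{near}. Since $\uad$ is bounded in $\U$,
convergence in $L^\nu$ within $\uad$ implies convergence in $L^2$. This proves
the second claim.

Finally, let $\bu^*$ and $\bu^k$ be global minimizers of $\wt j$ and $j_k$ on
$\uad$. They exist by the direct method, and they are $I_*$-separated. For
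every $\bu\in\uad$ and all $k$ with $I_k\supset I$, we get
\[
j(\bu^*)=\wt j(\bu^*)\le\wt j(\bu^k)=j_k(\bu^k)\le j_k(\bu).
\]
The right-hand side tends to $j(\bu)$. Hence $\bu^*$ minimizes $j$, and
$\min j=\min\wt j$. Conversely, a global minimizer of $j$ is $I_*$-separated
by Theorem~\ref{T:main}, so it minimizes $\wt j$ as well.
\end{proof}

\subsection{Second-order optimality conditions}

Let $\ub\in\uad$ be separated, with state
$\ov y=(\ov\mu,\ov\vp,\ov\sigma)$ and adjoint state $(p,q,r)$, and let
$\ov N$ be the corresponding value of $N$. For $\bv\in L^2(Q)^2$, the
linearized system is
\begin{equation}\label{lin}
\begin{aligned}
&\alpha\dtt\eta+\dt\psi-\Delta\eta
=\Pi_1-\hh'(\ov\vp)\ov u_1\psi-\hh(\ov\vp)v_1,\\
&\tau\dt\psi-\Delta\psi=\eta+\chi\xi-F''(\ov\vp)\psi,\\
&\dt\xi-\Delta\xi+\chi\Delta\psi=-\Pi_1+v_2,
\end{aligned}
\end{equation}
with zero initial and Neumann data. Here and below,
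\[
\Pi_1:=P(\ov\vp)(\xi-\chi\psi-\eta)+P'(\ov\vp)\ov N\psi,\qquad
\Pi_2:=2P'(\ov\vp)(\xi-\chi\psi-\eta)\psi+P''(\ov\vp)\ov N\psi^2 .
\]
We also introduce the quadratic form
\begin{align*}
\mathcal Q(\bv):={}&b_1\int_Q\psi^2+b_2\int_\Omega\psi(T)^2
+\int_Q(p-r)\Pi_2\\
&-\int_Q\Bigl(p\,\hh''(\ov\vp)\ov u_1\psi^2+2p\,\hh'(\ov\vp)\psi v_1
+qF'''(\ov\vp)\psi^2\Bigr).
\end{align*}

\begin{lemma}\label{L:C2}
Assume {\rm(A1)--(A7)}, and let $\ub\in\uad$ be separated. Then \eqref{lin} is
uniquely solvable, and $\mathcal Q$ is weakly sequentially continuous on
$L^2(Q)^2$. There is a $C^2$ functional $J$ on an $L^2(Q)^2$-neighborhood
$\mathcal O$ of $\ub$ such that $j=J+\kappa\G$ on $\mathcal O\cap\uad$ and
\[
DJ(\ub)[\bv]=\int_Q(\bd+b_3\ub)\cdot\bv,\qquad
D^2J(\ub)[\bv,\bv]=b_3\|\bv\|_2^2+\mathcal Q(\bv).
\]
\end{lemma}

\begin{proof}
Put
\[
\mathcal Y:=L^2(Q)\times C^0([0,T];H)\times L^2(Q),\qquad
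\mathcal Z:=C^0([0,T];H)\times C^0(\ov Q)\times C^0([0,T];H).
\]
For $\mathbf f\in\mathcal Y$, let $\mathcal K\mathbf f=(\eta,\psi,\xi)$ solve
\eqref{lin} with the right-hand sides replaced by $f_1,f_2,f_3$. This system
is triangular. The second equation bounds $\psi$ in $H^1(0,T;H)\cap
L^2(0,T;W)$. It also bounds $\psi$ in $L^\infty(0,T;V_{7/4})$, because the
heat semigroup maps $H$ into $V_{7/4}$ with norm at most $Ct^{-7/8}$. The
other two equations then bound $\eta$ in $C^1([0,T];H)\cap C^0([0,T];V)$ and
$\xi$ in $H^1(0,T;H)\cap L^2(0,T;W)$. By \cite[Sect.~8, Cor.~4]{Sim}, the
operator $\mathcal K:\mathcal Y\to\mathcal Z$ is compact.

For $y=(\mu,\vp,\sigma)$, define
\[
\mathcal N(y,\bu):=\bigl(P(\vp)N-\hh(\vp)u_1,\ \mu+\chi\sigma-F'(\vp),\
u_2-P(\vp)N\bigr).
\]
As $\ub$ is separated, $\mathcal N$ is a $C^2$ map from a neighborhood of
$(\ov y,\ub)$ in $\mathcal Z\times L^2(Q)^2$ into $\mathcal Y$. Consider the
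equation
\begin{equation}\label{fix}
y-\ov y=\mathcal K\bigl(\mathcal N(y,\bu)-\mathcal N(\ov y,\ub)\bigr).
\end{equation}
Its linearization in $y$ is
$\mathcal L:=\mathrm{Id}-\mathcal K D_y\mathcal N(\ov y,\ub)$. An element of
the kernel of $\mathcal L$ solves \eqref{lin} with $\bv=0$. We test the three
equations by $\dt\eta$, $\dt\psi$, $\xi$ and use $\|\ov N\psi\|\le
C\|\psi\|_V$. Gronwall's lemma then shows that this element is zero. By the
Fredholm alternative, $\mathcal L$ is invertible. In particular, \eqref{lin}
has a unique solution $y_{\bv}$, and $\bv\mapsto y_{\bv}$ is compact from
$L^2(Q)^2$ into $\mathcal Z$. This implies the continuity property of
$\mathcal Q$.

The implicit function theorem gives a locally unique $C^2$ solution
$y(\bu)$ of \eqref{fix}. By \eqref{near} and Theorem~\ref{T:reg}(i),
$y(\bu)=\Sol(\bu)$ for $\bu\in\uad$ close to $\ub$. We define $J$ by inserting
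$y(\bu)$ into the first three terms of \eqref{cost}.

To compute the derivatives, suppose that
$\mathcal L(\eta,\psi,\xi)=\mathcal K\mathbf f$. Testing the three equations
by $p,q,r$ and integrating by parts, we get from \eqref{a1}--\eqref{a4}
\[
b_1\int_Q(\ov\vp-\widehat\vp_Q)\psi
+b_2\int_\Omega(\ov\vp(T)-\widehat\vp_\Omega)\psi(T)
=\int_Q(pf_1+qf_2+rf_3).
\]
Differentiation of \eqref{fix} shows that this identity applies to
$Dy(\ub)[\bv]=y_{\bv}$, with $\mathbf f=(-\hh(\ov\vp)v_1,0,v_2)$. It also
applies to $D^2y(\ub)[\bv,\bv]$, with
\[
\mathbf f=\bigl(\Pi_2-\hh''(\ov\vp)\ov u_1\psi^2-2\hh'(\ov\vp)\psi v_1,\
-F'''(\ov\vp)\psi^2,\ -\Pi_2\bigr)
\]
evaluated at $(\eta,\psi,\xi)=y_{\bv}$. The chain rule gives both formulas.
\end{proof}

Let now $\G$ be given by \eqref{L1}. For $a,v\in\R$, put
$\delta(a;v):=v\sgn a$ if $a\ne0$, and $\delta(0;v):=|v|$. Define
\[
\ell(\bv):=\sum_{i=1}^2\int_Q\bigl((d_i+b_3\ov u_i)v_i
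+\kappa\,\delta(\ov u_i;v_i)\bigr).
\]
We call $\bv\in L^2(Q)^2$ \emph{tangent} if, for $i=1,2$, we have $v_i\ge0$
where $\ov u_i=\underline u_i$ and $v_i\le0$ where $\ov u_i=\widehat u_i$. The
\emph{critical cone} $\mathcal C$ consists of the tangent $\bv$ with
$\ell(\bv)=0$.

\begin{theorem}\label{T:soc}
Assume {\rm(A1)--(A7)} and \eqref{L1}.
\begin{itemize}
\item[\rm(i)] If $\ub$ is locally optimal for \CP\ in the sense of $L^\infty$,
then it is stationary, and $b_3\|\bv\|_2^2+\mathcal Q(\bv)\ge0$ for all
$\bv\in\mathcal C$.
\item[\rm(ii)] Let $\ub\in\uad$. There are $c,\varepsilon>0$ such that
\begin{equation}\label{growth}
j(\bu)\ge j(\ub)+c\|\bu-\ub\|_2^2\quad
\text{for all $\bu\in\uad$ with }\|\bu-\ub\|_2\le\varepsilon
\end{equation}
if and only if $\ub$ is stationary and $b_3\|\bv\|_2^2+\mathcal Q(\bv)>0$ for
all $\bv\in\mathcal C\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
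By Theorem~\ref{T:main}, we may assume throughout that $\ub$ is stationary.
Then, a.e.\ in $Q$, the value of $\ov u_i$ minimizes
$a\mapsto\frac{b_3}2a^2+d_ia+\kappa|a|$ on $[\underline u_i,\widehat u_i]$.
For tangent $\bv$, both integrands in $\ell(\bv)$ are therefore nonnegative.
If $\bv\in\mathcal C$, they vanish a.e.

Let $\bv\in\mathcal C$ and $n\ge1$. Set $v_i^n:=0$ at the points where
$|v_i|>n$ or where one of the numbers $|\ov u_i|$, $\ov u_i-\underline u_i$,
$\widehat u_i-\ov u_i$ lies in $(0,1/n)$. Set $v_i^n:=v_i$ elsewhere. Then
$\bv^n\in\mathcal C\cap\U$ and $\bv^n\to\bv$ in $L^2(Q)^2$. For
$0\le\vartheta<n^{-2}$, the control $\ub+\vartheta\bv^n$ is admissible, and
$\G(\ub+\vartheta\bv^n)$ is affine in $\vartheta$. Lemma~\ref{L:C2} gives
\[
j(\ub+\vartheta\bv^n)-j(\ub)=\tfrac12\vartheta^2
\bigl(b_3\|\bv^n\|_2^2+\mathcal Q(\bv^n)\bigr)+o(\vartheta^2).
\]
Letting first $\vartheta\searrow0$ and then $n\to\infty$, we obtain (i). Under
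\eqref{growth}, the same argument gives
$b_3\|\bv\|_2^2+\mathcal Q(\bv)\ge2c\|\bv\|_2^2$.

Conversely, suppose that \eqref{growth} fails for all $c,\varepsilon>0$. Then
there are admissible controls $\ub+\vartheta_n\bv^n$, with $\|\bv^n\|_2=1$ and
$\vartheta_n\searrow0$, whose cost is less than $j(\ub)+\vartheta_n^2/n$. We
may assume that $\bv^n\to\bv$ weakly, and $\bv$ is tangent. Taylor's formula
and the convexity of $\G$ yield
\[
\vartheta_n\ell(\bv^n)+\tfrac12\vartheta_n^2\bigl(b_3+\mathcal Q(\bv^n)\bigr)
\le o(\vartheta_n^2).
\]
Since $\ell(\bv^n)\ge0$, it follows that $\ell(\bv^n)\to0$ and
$b_3+\mathcal Q(\bv)\le0$. In particular, $\bv\ne0$. As $\ell$ is convex and
continuous, $\ell(\bv)\le0$, so $\bv\in\mathcal C$. Finally, $\|\bv\|_2\le1$
gives $b_3\|\bv\|_2^2+\mathcal Q(\bv)\le0$. Thus the positivity condition
fails.
\end{proof}

\section{Some remarks on sparsity and on the assumptions}

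\begin{remark}
Assume (A1)--(A7) and \eqref{L1}, and let $\underline u_i<0<\widehat u_i$
a.e.\ for $i=1,2$. For a locally optimal control, formula \eqref{proj} and its
analogue for $\ov u_2$ hold with $\Theta(a)=(|a|-\kappa/b_3)^+\sgn a$. Hence,
a.e.\ in $Q$,
\[
\ov u_1=0\iff|\hh(\ov\vp)p|\le\kappa,\qquad\qquad
\ov u_2=0\iff|r|\le\kappa .
\]
This extends the sparsity result of \cite[Sect.~5]{CRS2} to \CP\ with singular
potentials.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{T:loss}, two hypotheses of
Theorem~\ref{T:main} are sharp. First, the exponent $1/2$ allowed in (A7)
cannot be lowered. For $\underline u_i=\widehat u_i=u_i^\sharp$, the only
admissible control is optimal and is not separated. Second, the condition
$b_3>0$ cannot be dropped. Take the constant thresholds
$\pm\|\bu^\sharp\|_\infty$, $b_1=1$, $b_2=b_3=\kappa=0$ and
$\widehat\vp_Q=\vp^\sharp$. Then every global minimizer has the phase
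component $\vp^\sharp$.
\end{remark}

\begin{remark}
With these constant thresholds and $b_3>0$, Theorem~\ref{T:exact} applies, yet
no regular potential reproduces all admissible states. Indeed,
$F_1'(\vp^\sharp)$ is essentially unbounded, while $\wt F_1'(\vp^\sharp)$ is
bounded. Therefore $\wt\Sol(\bu^\sharp)\ne\Sol(\bu^\sharp)$ for every
$\wt F\in\FF(I_0)$.
\end{remark}

\end{document}
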